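# Exact Convergence and a Sharp Penalty Threshold for Federated Learning via Elastic Net

Claude

*Autonomous unpublished manuscript*

## Abstract

FedElasticNet (Kim et al., 2022) sparsifies the local updates of FedDyn with an $\ell_1$ penalty. Its known guarantee for smooth convex losses contains a constant error and an uncontrolled term involving the signs of the updates. We determine when these terms can be removed. Suppose that $P$ of $m$ clients are sampled per round and that the losses are $\beta$-smooth. If the $\ell_2$ weight satisfies $\lambda_2\ge 8\beta m/P$, the method analyzed by Kim et al. converges to the optimal value at rate $O(1/T)$. This holds for the averaged and the last iterate, with constants independent of the $\ell_1$ weight $\lambda_1$ and the dimension $d$. The threshold is sharp up to an absolute constant. Below it, the worst-case error grows like $\lambda_1^2dT/\lambda_2$, and we prove matching upper and lower bounds. Finally, a one-line change at the server restores FedDyn's rate for every $\lambda_1$ and every $\lambda_2\ge12\beta$.

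## 1 Introduction

In federated learning (FL), a server fits one model to data that remain with many clients. Uploads are expensive, and clients with different data pull the model in different directions. FedDyn (Acar et al., 2021) corrects this drift with a gradient memory at each client. Kim et al. (2022) add an $\ell_1$ penalty to its local problem so that the updates also become sparse.

Their main theorem assumes $\lambda_2>27\beta$ and bounds the error after $T$ rounds by three terms. The first is $O(1/T)$. The second is a constant of order $\lambda_1^2d/\lambda_2$. The third depends on the trajectory, through inner products of the model error with the clients' average sign vector. They argue heuristically that the last two terms are small. The theorem therefore leaves open whether the method converges, and even whether its error stays bounded.

**Contributions.** We show that the worst-case behavior is governed by the ratio $\lambda_2P/(\beta m)$.

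- When the ratio is at least $8$, both extra terms disappear for every $\lambda_1$, with no change to the algorithm (Theorem 3.1).
- On a range containing that of Kim et al., we give an explicit bound with no trajectory-dependent term (Theorem 3.2).
- When the ratio is small, that bound is attained and the error grows linearly in $T$ (Theorem 4.1). Hence the sign term is not negligible in general.
- A corrected server step removes the dependence of the threshold on $m/P$ (Theorem 3.3).

The algorithm involves $\mathrm{sign}(0)$, which has two natural meanings (Section 3). Table 1 covers both.

| Result | $\mathrm{sign}(0)$ | Range of $\lambda_2$ | Error |
|---|---|---|---|
| Kim et al. (2022) | subgradient | $>27\beta$ | $O(1/T+\lambda_1^2d/\lambda_2)$ + sign term |
| Theorem 3.1 | subgradient | $\ge8\beta m/P$ | $O(1/T)$ |
| Theorem 3.2 | either | $\ge12\beta$ | $O(1/T+\lambda_1^2dT/\lambda_2)$ |
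| Theorem 4.1(a) | subgradient | $[\beta,\,c\beta m/P]$ | $\Omega(\lambda_1^2dT/\lambda_2)$ |
| Theorem 4.1(b) | zero | any | $\Omega(\lambda_1^2dT/\lambda_2)$ |
| Theorem 3.3(a), corrected step | subgradient | $\ge12\beta$ | $O(1/T)$ |

*Table 1: Worst-case guarantees for a fixed $\lambda_1>0$.*

## 2 Related Work

FedDyn (Acar et al., 2021) is the case $\lambda_1=0$. For convex losses, its averaged iterate has error $O(\sqrt{m/P}/T)$. Dai and Yan (2026) prove linear convergence under averaged strong convexity. For $0<\lambda_1<\infty$, we know of no analysis other than that of Kim et al.

SAG (Schmidt et al., 2017) is the opposite extreme $\lambda_1=\infty$, in which clients only report gradients. For $P=1$ it converges with $\lambda_2=16\beta$, whatever $m$ is. The threshold $\beta m/P$ thus appears in the theory of neither endpoint.

REC-FedDyn (Dai et al., 2026) is the closest later work. It has an averaged $O(1/T)$ rate when the residual of the smooth local problem is at most $\sigma\lambda_2$ times the length of the local update, with $\sigma<1$. An $\ell_1$ penalty violates this condition, since the update can vanish while the residual does not. The corrected step in Section 3.2 is their residual correction, an idea going back to Solodov and Svaiter (1999). Our contribution there is to allow residuals of any relative size.

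Accelerated compressed methods such as ADIANA have a better dependence on $T$ (He et al., 2023). They are different algorithms, and we do not claim to improve their complexity.

Our proofs use several known ideas. Theorem 3.1 combines the gradient descent potential with weights $1,t,t^2$ (Taylor and Bach, 2019) with a tracking error like that of EF21 (Richtárik et al., 2021). Theorems 3.2 and 3.3 use a potential of the type used for SAGA (Defazio et al., 2014) and FedDyn. Random lasso weights appear in Meinshausen and Bühlmann (2010), and unbiased sparsification in Wangni et al. (2018).

## 3 Proposed Analysis: FedElasticNet for FedDyn

The goal is to minimize $\mathcal R=\frac1m\sum_{k\in[m]}L_k$ over $\mathbb R^d$. Throughout, each $L_k$ is convex and $\beta$-smooth, and $\mathcal R$ has a minimizer $\theta_*$ with value $\mathcal R_*$. We make no similarity assumption on the clients. Write
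$$p=\frac Pm,\qquad D=\|\theta^0-\theta_*\|,\qquad C_0=\frac1m\sum_k\|\nabla L_k(\theta_*)\|^2 .$$

> **Algorithm 1** (Algorithm 3 of Kim et al., 2022). Set $g_k^0=h^0=0$ and $\gamma^0=\theta^0$. For $t=1,2,\dots$:
>
> 1. Draw a uniform $P$-subset $\mathcal P_t\subseteq[m]$, independently of the past.
> 2. Each $k\in\mathcal P_t$ computes
> $$\Delta_k^t=\arg\min_\Delta\ L_k(\theta^{t-1}+\Delta)-\langle g_k^{t-1},\Delta\rangle+\tfrac{\lambda_2}2\|\Delta\|^2+\lambda_1\|\Delta\|_1 .$$
> 3. It sets $q_k^t=\lambda_2\Delta_k^t+\lambda_1\mathrm{sign}(\Delta_k^t)$ and $g_k^t=g_k^{t-1}-q_k^t$. The other memories $g_k$ are unchanged.
> 4. The server sets $h^t=h^{t-1}-\frac1m\sum_{k\in\mathcal P_t}q_k^t$.
> 5. It sets $\gamma^t=\theta^{t-1}+\frac1P\sum_{k\in\mathcal P_t}\Delta_k^t$.
> 6. It sets $\theta^t=\gamma^t-h^t/\lambda_2$.

We measure the same error as Kim et al.,
$$\mathcal E_T=\mathbb E\,\mathcal R\Big(\frac1T\sum_{t=0}^{T-1}\gamma^t\Big)-\mathcal R_* .$$

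**Sign conventions.** Let $y_k^t=\nabla L_k(\theta^{t-1}+\Delta_k^t)$. Optimality in Step 2 means that
$$g_k^{t-1}-y_k^t=\lambda_2\Delta_k^t+s_k^t,\qquad s_k^t\in\lambda_1\partial\|\cdot\|_1(\Delta_k^t).\tag{1}$$

Under the *subgradient convention*, $\lambda_1\mathrm{sign}(\Delta_k^t)$ means $s_k^t$, so $g_k^t=y_k^t$. The proof of Kim et al. uses this identity, so this is the setting of their theorem. The server then needs $s_k^t$, which may be dense.

Under the *zero convention*, $\mathrm{sign}(0)=0$, and the sparse vector $\Delta_k^t$ determines $q_k^t$.

### 3.1 The Unmodified Algorithm (FedDyn + Elastic Net)

**Convergence Analysis.** In the first theorem, $\lambda_1\ge0$ may vary across clients and rounds, by any rule that does not look at the current sample $\mathcal P_t$.

**Theorem 3.1.** *Assume one of the following.*

*(i) The subgradient convention is used, with arbitrary $\lambda_1$. Put $\rho=p$.*

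*(ii) The zero convention is used, and clients choose $\lambda_1$ so that $\|q_k^t\|^2\ge\alpha\|g_k^{t-1}-y_k^t\|^2$ for a fixed $\alpha\in(0,1]$. Put $\rho=\alpha p/2$.*

*Let $\lambda_2\ge8\beta/\rho$ and $\Phi=300D^2+\big(\frac{120}{\rho\lambda_2}\big)^2C_0$. Then for all $T\ge1$,*
$$\mathcal E_T\le\frac{\lambda_2\Phi}T,\qquad \mathbb E\,\mathcal R(\theta^T)-\mathcal R_*\le\frac{\lambda_2\Phi}T,\qquad \mathbb E\|\nabla\mathcal R(\theta^T)\|^2\le\frac{4\lambda_2^2\Phi}{T^2}.$$
*If $\mathcal R$ is $\mu$-strongly convex, then also $\mathbb E\,\mathcal R(\theta^T)-\mathcal R_*\le\lambda_2\Phi\,\big(1-\frac{\mu}{3\lambda_2}\big)^T$.*

Neither $\lambda_1$ nor $d$ enters these bounds. Relative to the first term of Kim et al., the coefficient of $C_0$ in case (i) has one more factor $m/P$.

Case (ii) gives exact convergence with sparse uploads. By (1), $q_k^t$ keeps the largest entries of $g_k^{t-1}-y_k^t$. The condition can be checked locally, and it holds whenever $\Delta_k^t$ has at least $\alpha d$ nonzero entries.

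For smaller $\lambda_2$, put $\Psi_0=D^2+4C_0/(p\lambda_2^2)$.

**Theorem 3.2.** *Let $\lambda_1\ge0$ be fixed and $\lambda_2\ge12\beta$. Under either convention,*
$$\mathcal E_T\le\frac{\lambda_2\Psi_0}T+\frac{11\lambda_1^2d\,T}{\lambda_2}.$$

Section 4 shows that the growth of the second term really occurs.

### 3.2 A Corrected Server Step

Step 4 accounts for the sign vectors, but Step 5 does not. The *corrected algorithm* replaces Step 5 by
$$\gamma^t=\theta^{t-1}+\frac1{\lambda_2P}\sum_{k\in\mathcal P_t}q_k^t ,$$
which needs no further communication.

**Theorem 3.3.** *Run the corrected algorithm with $\lambda_2\ge12\beta$.*

*(a) Under the subgradient convention, $\mathcal E_T\le\lambda_2\Psi_0/(2T)$ for every $\lambda_1\ge0$.*

*(b) Use the zero convention, with a deterministic value $\lambda_1=\lambda_{1,t}>0$ in round $t$. In Step 2 only, replace $\lambda_1\|\Delta\|_1$ by $\sum_iw_i|\Delta_i|$, where the $w_i$ are fresh independent exponential variables of mean $\lambda_{1,t}$. Let $n_t\le d$ be the expected number of nonzero entries of an upload in round $t$. Then*
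$$\mathcal E_T\le\frac{\lambda_2\Psi_0}{2T}+\frac{11}{2\lambda_2T}\sum_{t=1}^T\lambda_{1,t}^2\,n_t .$$

With $\lambda_2=12\beta\sqrt{m/P}$, part (a) gives FedDyn's rate for every $\lambda_1$. In part (b), clients upload only $\Delta_k^t$. Compared with the bound of Kim et al., the sign term is gone and $d$ is replaced by the number of entries actually sent. Any square-summable schedule $\lambda_{1,t}$ gives an $O(1/T)$ rate.

## 4 Lower Bounds

**Theorem 4.1.** *Consider Algorithm 1 with a fixed $\lambda_1>0$.*

*(a) Use the subgradient convention. There is an absolute constant $c>0$ with the following property. Let $p\in(0,1]$ be rational, $\beta\le\lambda_2\le c\beta/p$ and $d\ge1/p$. Then there is a sequence of instances with $m\to\infty$, $P=pm$, and bounded $D$ and $C_0$, such that for every $T\ge1$,*
$$\liminf_{m\to\infty}\mathcal E_T\ge\frac{c\,\lambda_1^2d\,(T-1)}{\lambda_2}.$$

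*(b) Use the zero convention. For all $\beta,\lambda_2>0$, all $d$, all $m$ divisible by $3$ and all $P\le m$, there is an instance with $\mathcal E_T\ge\lambda_1^2d(T-1)/(120\lambda_2)$ for every $T\ge1$.*

The explicit constants in the bounds of Acar et al., Kim et al. and Section 3 involve $m$ only through $p$. Part (a) shows that below the threshold, no bound of this kind can stay bounded in $T$. So the condition in Theorem 3.1(i) is necessary up to a constant, and the second term of Theorem 3.2 has the right order. Part (b) shows that some condition on $\lambda_1$ is needed in Theorem 3.1(ii).

The construction for (a) uses the fact that stale memories make the server a lightly damped oscillator. Soft thresholding acts coordinatewise, so it can reverse the component of a gradient difference along the oscillation. We use this to cancel the damping, and then convert the oscillation into a steady uphill drift.

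## 5 Conclusion

As analyzed by its authors, FedElasticNet for FedDyn has an $O(1/T)$ guarantee for every $\ell_1$ weight once $\lambda_2$ is of order $\beta m/P$. Below that order its worst-case error grows linearly, and a corrected server step removes the problem. We have not determined the best constant in the threshold. Theorem 4.1(a) also does not decide what happens as $T\to\infty$ with $m$ fixed.

## A Proof

### A.1 Definitions

A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. A convex $\beta$-smooth $f$ satisfies (Nesterov, 2018, Theorem 2.1.5)
$$\tfrac1{2\beta}\|\nabla f(x)-\nabla f(z)\|^2\le f(x)-f(z)-\langle\nabla f(z),x-z\rangle\le\tfrac\beta2\|x-z\|^2,\tag{2}$$
$$\|\nabla f(x)-\nabla f(z)\|^2\le\beta\langle\nabla f(x)-\nabla f(z),x-z\rangle.\tag{3}$$

We also use the interpolation theorem of Taylor et al. (2017). Suppose that finitely many triples $(x_i,g_i,f_i)$ satisfy
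$$f_i\ge f_j+\langle g_j,x_i-x_j\rangle+\tfrac1{2\beta}\|g_i-g_j\|^2\quad\text{for all }i,j.$$
Then some convex $\beta$-smooth function has value $f_i$ and gradient $g_i$ at each $x_i$.

Put $\eta=1/\lambda_2$ and $a=\eta\beta$, and write $\mathbb A[\cdot]=\mathbb E\frac1m\sum_k[\cdot]$. Steps 3 and 4 give $h^t=\frac1m\sum_kg_k^t$.

When studying one round, we write $\theta,\gamma,h,g_k$ for the state at time $t$ and mark the next state by $+$. We define $\Delta_k,y_k,s_k,q_k$ for every client as if it were sampled. These quantities are independent of the sample $\mathcal P$. Put
$$u_k=\nabla L_k(\theta)-g_k,\qquad \xi_k=q_k-(g_k-y_k).$$
A sampled client has $g_k^+=y_k-\xi_k$. Under the subgradient convention, $\xi_k=0$. Under the zero convention without random weights, $\xi_k$ vanishes on the support of $\Delta_k$, and elsewhere it agrees with $-s_k$ and with $y_k-g_k$.

**Lemma A.1.** *For any nonnegative $\ell_1$ weights,*
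$$\lambda_2\|\Delta_k\|\le\min\{\|g_k-y_k\|,\|u_k\|\},\qquad \|y_k-\nabla L_k(\theta)\|\le a\|u_k\|.$$

*Proof.* Since $\langle s_k,\Delta_k\rangle\ge0$, equation (1) and monotonicity of $\nabla L_k$ give
$$\lambda_2\|\Delta_k\|^2\le\langle g_k-y_k,\Delta_k\rangle\le\langle-u_k,\Delta_k\rangle.$$
Now apply Cauchy–Schwarz and smoothness. ∎

### A.2 Proof of Theorem 3.1

Here $a\le\rho/8$. Let $G=\nabla\mathcal R(\theta)$, and define
$$X_t=\mathbb E\|\theta-\theta_*\|^2,\quad F_t=\mathbb E\,\mathcal R(\theta)-\mathcal R_*,\quad U_t=\mathbb A\|u_k\|^2,\quad V_t=\mathbb E\|G\|^2+2U_t .$$

We first write a round as an inexact gradient step.

**Lemma A.2.** *Let $r_k=\nabla L_k(\theta)-g_k^+$. Then $\mathbb A\|r_k\|^2\le(1-\frac{63}{64}\rho)U_t$. Moreover, $\theta^+=\theta-\eta(G+e)$ with $\mathbb E\|e\|^2\le4U_t$.*

*Proof.* An unsampled client has $r_k=u_k$. In case (i), a sampled client has $\|r_k\|\le\|u_k\|/8$ by Lemma A.1.

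In case (ii), we have $a\le\alpha/16$ and
$$\|\xi_k\|\le\sqrt{1-\alpha}\,\|g_k-y_k\|\le(1-\alpha/2)(1+a)\|u_k\|.$$
A sampled client therefore has
$$\|r_k\|^2\le(1-\alpha/2+2a)^2\|u_k\|^2\le(1-\alpha/2)\|u_k\|^2.$$
Each client is sampled with probability $p$, which proves the first claim in both cases.

Steps 5 and 6 give $e=-\frac1m\sum_kr_k-\frac{\lambda_2}P\sum_{k\in\mathcal P}\Delta_k$. Each of these two terms has second moment at most $U_t$, by Jensen's inequality, the first claim and Lemma A.1. ∎

The next lemma is where the threshold is needed. It shows that the decrease of $V_t$ pays for the memory error.

**Lemma A.3.** $V_{t+1}\le V_t-\frac23\rho U_t$.

*Proof.* Let $\delta_k=\nabla L_k(\theta^+)-\nabla L_k(\theta)$, let $\bar\delta$ be its average over $k$, and put $W=\mathbb A\|\delta_k\|^2$. By (3), $W\le-a\,\mathbb E\langle\bar\delta,G+e\rangle$. Since $\mathbb E\|\bar\delta\|^2\le W$,
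$$\mathbb E\|G+\bar\delta\|^2\le\mathbb E\|G\|^2-(2/a-1)W+4\sqrt{U_tW}.$$
Since $u_k^+=r_k+\delta_k$,
$$U_{t+1}\le(1-\tfrac{63}{64}\rho)U_t+2\sqrt{U_tW}+W.$$
Add twice the second inequality to the first, and use $2/a-3\ge13/\rho$:
$$V_{t+1}-V_t\le-\tfrac{63}{32}\rho U_t+8\sqrt{U_tW}-\tfrac{13}\rho W\le-\big(\tfrac{63}{32}-\tfrac{16}{13}\big)\rho U_t\le-\tfrac23\rho U_t.\qquad∎$$

We now combine the lemmas. Smoothness and $a\le1$ give
$$F_{t+1}\le F_t-\tfrac\eta2\mathbb E\|G\|^2+\tfrac\eta2\mathbb E\|e\|^2\le F_t-\tfrac\eta2V_t+3\eta U_t.\tag{4}$$

By (2), $\langle G,\theta-\theta_*\rangle\ge\mathcal R(\theta)-\mathcal R_*+\|G\|^2/(2\beta)$. Hence $\mathbb E\|\theta-\eta G-\theta_*\|^2\le X_t-2\eta F_t$.

Put $t_0=120/\rho$, $\tau=t+t_0$ and $\kappa_t=1+t_0/\tau\in(1,2]$. Young's inequality gives
$$\begin{aligned}\kappa_{t+1}X_{t+1}&\le\kappa_t(X_t-2\eta F_t)+\frac{\kappa_t\kappa_{t+1}}{\kappa_t-\kappa_{t+1}}\,4\eta^2U_t\\&\le\kappa_tX_t-2\eta F_t+\frac{16\eta^2\tau(\tau+1)}{t_0}U_t.\end{aligned}\tag{5}$$

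Define the potential
$$\Phi_t=\kappa_tX_t+\eta\tau F_t+\tfrac14\eta^2\tau(\tau-1)V_t.$$
By (4), (5) and Lemma A.3,
$$\begin{aligned}\Phi_{t+1}-\Phi_t&\le-\eta F_t-\tfrac{\eta^2}2V_t+\eta^2\tau(\tau+1)\Big(\frac{16}{t_0}+\frac3\tau-\frac\rho6\Big)U_t\\&\le-\eta\big(F_t+\tfrac\eta2V_t\big).\end{aligned}\tag{6}$$

We have $F_0\le\beta D^2/2$, $V_0\le5\beta^2D^2+4C_0$ and $at_0\le15$, so $\Phi_0+\eta F_0\le\Phi$. Thus $\Phi_T\le\Phi$, which gives both bounds at $\theta^T$.

For the average, Lemma A.1 gives $\mathbb E\|\gamma^+-\theta\|^2\le\eta^2U_t$. By smoothness and Young's inequality,
$$\mathbb E\,\mathcal R(\gamma^{t+1})-\mathcal R_*\le F_t+\tfrac\eta2\mathbb E\|G\|^2+\tfrac{1+a}2\eta U_t\le F_t+\tfrac\eta2V_t .$$
Summing (6) yields $\sum_{t\ge0}(\mathbb E\,\mathcal R(\gamma^t)-\mathcal R_*)\le F_0+\lambda_2\Phi_0\le\lambda_2\Phi$. Jensen's inequality gives the bound on $\mathcal E_T$.

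In the strongly convex case, $V_t\ge2\mu F_t$. Let $\Lambda_t=F_t+\frac{9\eta}{2\rho}V_t$. By (4), Lemma A.3 and $\eta\mu\le\rho/8$,
$$\Lambda_{t+1}\le\Lambda_t-\tfrac{\eta\mu}2F_t-\tfrac\eta4V_t\le(1-\tfrac{\eta\mu}3)\Lambda_t.$$
The bounds on $F_0$ and $V_0$ give $\Lambda_0\le\lambda_2\Phi$. ∎

### A.3 Proof of Theorem 3.2

Put $\epsilon_k=s_k$ for Algorithm 1 and $\epsilon_k=-\xi_k$ for the corrected algorithm. Since $\theta=\gamma-\eta h$, both algorithms satisfy
$$\gamma^+=\gamma-\eta\hat G,\qquad\hat G=\frac1P\sum_{k\in\mathcal P}(y_k-g_k+h+\epsilon_k).$$
With $g_k^*=\nabla L_k(\theta_*)$, define
$$C_t=\mathbb A\|g_k-g_k^*\|^2,\qquad \Psi_t=\mathbb E\|\gamma-\theta_*\|^2+\frac{4\eta^2}pC_t,\qquad f_t=\mathbb E\,\mathcal R(\gamma)-\mathcal R_*.$$

**Lemma A.4.** *Let $\lambda_2\ge12\beta$, and let $N$ bound both $\mathbb A\|\epsilon_k\|^2$ and $\mathbb A\|\xi_k\|^2$. With or without random weights,*
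$$\Psi_{t+1}\le\Psi_t-2\eta f_t+11\eta^2N-2\eta\,\mathbb A\langle\epsilon_k,\gamma-\theta_*\rangle.$$

*Proof.* Let $Y=\mathbb A\|y_k-g_k^*\|^2$ and $x_k=\theta+\Delta_k$. The vector $h$ is the mean of the $g_k-g_k^*$. Therefore $\mathbb E\|h\|^2$ and $\mathbb A\|g_k-g_k^*-h\|^2$ are both at most $C_t$. It follows that
$$\mathbb E\|\hat G\|^2\le3(Y+C_t+N).$$
Since $x_k-\gamma=\Delta_k-\eta h$, Lemma A.1 gives
$$\mathbb A\|x_k-\gamma\|^2\le\eta^2(2\sqrt{C_t}+\sqrt Y)^2\le5\eta^2(C_t+Y).$$
Apply the lower bound in (2) to $(\theta_*,x_k)$ and the upper bound to $(\gamma,x_k)$. This gives
$$\mathbb A\langle y_k,\gamma-\theta_*\rangle\ge f_t+\frac Y{2\beta}-\frac{5\beta\eta^2}2(C_t+Y).$$
Expanding the square and using $a\le1/12$, we get
$$\mathbb E\|\gamma^+-\theta_*\|^2\le\mathbb E\|\gamma-\theta_*\|^2-2\eta f_t+\eta^2(4C_t-8Y+3N)-2\eta\,\mathbb A\langle\epsilon_k,\gamma-\theta_*\rangle.$$
Finally, add $4\eta^2/p$ times the inequality $C_{t+1}\le(1-p)C_t+2p(Y+N)$. ∎

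For Algorithm 1 we may take $N=\lambda_1^2d$ under either convention. The last term in Lemma A.4 is then at most $2\eta\sqrt{N\Psi_t}$. Hence $K_t=\Psi_t+2\eta\sum_{j<t}f_j$ satisfies $\sqrt{K_{t+1}}\le\sqrt{K_t}+\eta\sqrt{11N}$, and so
$$2\eta\sum_{t<T}f_t\le K_T\le2\Psi_0+22\eta^2NT^2.$$
Jensen's inequality completes the proof. ∎

### A.4 Proof of Theorem 3.3

In part (a), $\epsilon_k=\xi_k=0$. Sum Lemma A.4 with $N=0$ and apply Jensen's inequality.

For part (b), we show that exponential weights make the sign vector an unbiased estimate of the subgradient, even though the loss couples the coordinates.

**Lemma A.5.** *Let $f$ be differentiable and strongly convex, and let the $w_i$ be independent exponential variables of mean $\lambda$. Let $\Delta$ minimize $f(x)+\sum_iw_i|x_i|$. Put $s=-\nabla f(\Delta)$ and $\xi=\lambda\,\mathrm{sign}(\Delta)-s$, with $\mathrm{sign}(0)=0$. Then*
$$\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2=\lambda^2\,\mathbb E\|\Delta\|_0.$$

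*Proof.* By scaling, take $\lambda=1$. Fix $i$ and condition on the other weights. Let $J(x)=f(x)+\sum_{j\ne i}w_j|x_j|$, let $\Delta'$ minimize $J$ subject to $x_i=0$, and put $v=-\partial_if(\Delta')$. Neither $\Delta'$ nor $v$ depends on $w_i$.

If $w_i\ge|v|$, the optimality conditions give $\Delta=\Delta'$ and $s_i=v$.

If $w_i<|v|$, then $\Delta'$ is not optimal, so $\Delta_i\ne0$. Since $\Delta'$ minimizes $J(x)+vx_i$ without constraints,
$$J(\Delta)+v\Delta_i\ge J(\Delta')\ge J(\Delta)+w_i|\Delta_i|.$$
Thus $\Delta_i$ has the sign of $v$, and $s_i=w_i\,\mathrm{sign}(v)$.

In both cases, $\xi_i=\mathrm{sign}(v)\big(\mathbf 1\{w_i<|v|\}-\min\{w_i,|v|\}\big)$. The two terms in parentheses both have mean $1-e^{-|v|}$. Also,
$$\mathbb E\xi_i^2=\int_0^{|v|}(1-w)^2e^{-w}\,dw+v^2e^{-|v|}=1-e^{-|v|}=\Pr(\Delta_i\ne0).\qquad∎$$

Apply Lemma A.5 to the smooth part of each local objective, conditionally on the past. The last term of Lemma A.4 vanishes, and we may take $N=\lambda_{1,t+1}^2n_{t+1}$. Summation and Jensen's inequality give (b). ∎

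### A.5 Proof of Theorem 4.1

We may assume $\lambda_1=\lambda_2=1$. Indeed, running the losses $\frac{\lambda_1^2}{\lambda_2}L_k(\lambda_2\theta/\lambda_1)$ with weights $(\lambda_1,\lambda_2)$ multiplies the iterates by $\lambda_1/\lambda_2$, the errors by $\lambda_1^2/\lambda_2$, and the smoothness constant by $\lambda_2$.

#### Part (b)

Start at $\theta^0=0$. Use separable losses whose derivative in each coordinate is $\ell_k+\beta\max\{x,0\}$. Take $\ell_k=3/2$ for one third of the clients and $\ell_k=-9/10$ for the others. Then $\mathcal R$ has a minimizer, and it has slope $-1/10$ in every nonpositive coordinate.

By induction, all iterates are nonpositive and the clients behave as follows in each coordinate. A client of the first kind sends $-1/2$ when first sampled, stores $3/2$, and sends zero afterwards. The other clients always send and store zero. Hence, coordinatewise,
$$\mathbb E[\gamma^t-\gamma^{t-1}]=-\tfrac16(1-p)^{t-1}-\tfrac12\big(1-(1-p)^{t-1}\big)\le-\tfrac16 .$$
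This gives $\mathcal E_T\ge\frac d{10}\cdot\frac{T-1}{12}$. ∎

#### Part (a)

The hypotheses force $p\le c$. It suffices to construct, for all small $p$, losses that are $O(p)$-smooth and have error $\Omega(d(T-1))$ in some dimension $d\le1/p$, with absolute constants. Larger dimensions follow by placing copies on disjoint blocks and leaving fewer than half of the coordinates unused.

Let $S(x)=\mathrm{sign}(x)\max\{|x|-1,0\}$ act coordinatewise. Then (1) reads $\Delta=-S(y-g)$.

**Step 1: the large-population recursion.** A *population* is a compactly supported law of a pair $(L,g)$, with $L$ drawn from a finite list of losses. Given $\theta^t$, each pair determines its local gradient $y$. The next population replaces $g$ by $y$ with probability $p$, and
$$\theta^{t+1}=\theta^t-\mathbb E\big[(1-p)g+py+S(y-g)\big].\tag{7}$$
We call this expectation the *force*. Put $h^t=\mathbb Eg$ and $\gamma^t=\theta^t+h^t$.

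Suppose that $\mathbb Eg=0$ initially. Choose $m$ pairs whose empirical law converges to the initial population, and subtract the average memory from each memory. Run Algorithm 1 from these memories with $P=pm$.

Local solutions are continuous in $(\theta,g)$. For fixed $t$, all variables are bounded uniformly in $m$. The sample mean of a bounded function under sampling without replacement has variance $O(1/P)$. Induction on $t$ therefore shows that the empirical population, $\theta^t$ and $\gamma^t$ converge in probability to those of (7).

Finally, replace $L_k$ by $L_k-\langle g_k^0,\cdot\rangle$ and $g_k^0$ by zero. Since $\sum_kg_k^0=0$, this changes neither $\mathcal R$ nor the iterates, and it gives the initialization of Algorithm 1. It remains to construct a suitable population with initial mean memory zero.

**Step 2: a rotating trajectory.** For a constant $\delta\in(0,1/40]$ to be fixed later, put
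$$n=\lceil2\pi\delta/p\rceil,\qquad\omega=2\pi/n,\qquad b=4\omega^2/p,\qquad d=3n.$$
As $p\to0$, we have $p/\omega\to\delta$ and $b\sim4p/\delta^2$, and eventually $d\le1/p$.

Index the coordinates by $(j,l)\in\mathbb Z_n\times\mathbb Z_3$, and write $\|x\|_d=\|x\|/\sqrt d$. Let $\mathcal B$ be the space of vectors that do not depend on $l$. Let $v_t\in\mathcal B$ have entries $\cos((t-j)\omega)$. Let $\Pi$ be the orthogonal projection onto $\mathrm{span}\{v_t\}_t\oplus\mathcal B^\perp$. The shift $(Qx)_{j,l}=x_{j-1,l}$ commutes with $\Pi$ and sends $v_t$ to $v_{t+1}$. Define
$$Z(x)=\frac2d\sum_{j,l}x_{j,l}\,e^{\mathrm ij\omega},\qquad M(x)=\frac1d\sum_{j,l}x_{j,l}.$$
Then $Z(v_t)=e^{\mathrm it\omega}$, $Z(Qx)=e^{\mathrm i\omega}Z(x)$, $|Z(x)|\le2\|x\|_d$ and $|M(x)|\le\|x\|_d$.

We start at $\theta^0=v_0/(2b)$ and will maintain
$$\theta^t\in\mathcal B,\qquad Z(\theta^t)=e^{\mathrm it\omega}/(2b).\tag{8}$$
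This is equivalent to $\Pi\theta^t=v_t/(2b)$.

**Step 3: three types of clients.** We compute each force at time $t$, assuming (8) up to that time. Let $\tau\ge1$ be geometric with parameter $p$.

*Type A* has loss $\frac b2\|\Pi\theta\|^2$ and memory $v_{t-\tau}/2$. Its gradient $v_t/2$ differs from its memory by at most $1$ in each entry. So $\Delta=0$, and this form of the memory law persists. Its force lies in $\mathcal B$, has $M=0$, and has $Z=e^{\mathrm it\omega}z_A$, where
$$z_A=\frac p{2(1-(1-p)e^{-\mathrm i\omega})}.$$

*Type B* is built from the profiles
$$\psi(\phi)=-\tfrac35\cos\phi-\tfrac1{20}\sin2\phi,\qquad\tilde\psi(\phi)=\tfrac25\cos\phi+\tfrac1{40}\sin2\phi .$$
At site $j$, let $\Gamma_t$ have the three entries $(\psi,\tilde\psi,\tilde\psi)$ evaluated at $(t-j)\omega$. Then
$$Q\Gamma_t=\Gamma_{t+1},\qquad \|\Gamma_t\|_d\le\tfrac23,\qquad \Gamma_t-v_t/15\in\mathcal B^\perp.$$

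For $n\ge5$ and $\zeta=(t-s)\omega$, orthogonality of the harmonics gives
$$\|\Gamma_t-\Gamma_s\|^2=2n\big(\tfrac{17}{25}\sin^2\tfrac\zeta2+\tfrac3{800}\sin^2\zeta\big)\le6n\sin^2\tfrac\zeta2=\|v_t-v_s\|^2.$$
Also, $\langle\Gamma_s,(v_s-v_t)/(2b)\rangle=\|v_t-v_s\|^2/(60b)$. The interpolation theorem, with all values zero, yields a convex $30b$-smooth $f$ with $\nabla f(v_t/(2b))=\Gamma_t$ for all $t$.

Set $L^B(\theta)=\frac1n\sum_{s\in\mathbb Z_n}f(Q^s\Pi\theta)$. This loss is convex, $30b$-smooth and $Q$-invariant. Under (8), its gradient at $\theta^t$ is $\Gamma_t$.

Let $y(g)$ be its local gradient at time $0$ with memory $g$. At time $t$, memory $Q^tg$ gives local gradient $Q^ty(g)$. Consider the Markov chain on
$$\{(g,r)\in\mathbb R^d\times\mathbb Z_n:\ \|g-\Gamma_{-r}\|_d\le60b\}$$
that moves to $(Q^{-1}y(g),1)$ with probability $p$, and otherwise to $(Q^{-1}g,r+1)$.

If $60b\le1/3$, then $\|g\|_d\le1$ on this set, and Lemma A.1 gives $\|y(g)-\Gamma_0\|_d\le60b$. So the set is invariant. It is compact and both maps are continuous, so the chain has a stationary law. Under that law, $r$ is distributed as $\tau$ modulo $n$.

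Draw the initial memory $g$ from this law. The memory at time $t$ is then distributed as $Q^tg$. The force is $Q^t\mathcal F$ for a fixed vector $\mathcal F$ satisfying
$$\big\|\mathcal F-\mathbb E[(1-p)\Gamma_{-\tau}+p\Gamma_0+S(\Gamma_0-\Gamma_{-\tau})]\big\|_d\le180b.\tag{9}$$
Type B is the equal mixture of the three cyclic relabelings of $l$, applied to both loss and memory. Mixing projects the force onto $\mathcal B$ and leaves $Z$ and $M$ unchanged.

*Type C* has loss zero and a memory with entries in $\{0,\pm1/p\}$. Here $y=0$ and $S(-g)=-(1-p)g$. Its force is therefore zero at all times, whatever its initial mean memory.

**Step 4: signs of the type B force.** The oscillation of $\tilde\psi$ is less than $1$, so only $\psi$ contributes to the thresholded term in (9). Let $\phi$ be a uniform angle, and let $\zeta$ be an independent exponential variable of rate $\delta$. As $p\to0$, $\tau\omega$ converges in law to $\zeta$. Therefore
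$$Z(\mathcal F)\to z_\delta:=\tfrac1{15}\mathbb Ee^{-\mathrm i\zeta}+\tfrac23\mathbb E\big[e^{-\mathrm i\phi}S(\psi(\phi)-\psi(\phi-\zeta))\big],$$
$$M(\mathcal F)\to m_\delta:=\tfrac13\mathbb EH(\zeta),\qquad\text{where } H(\zeta)=\mathbb E_\phi\, S(\psi(\phi)-\psi(\phi-\zeta)).$$

As $\delta\to0$, $\zeta$ modulo $2\pi$ becomes uniform, so $z_\delta$ has a limit $z_0$. Symmetrizing over two independent uniform angles gives
$$\mathrm{Re}\,z_0=\tfrac13\mathbb E\big[(\cos\phi-\cos\phi')\,S(\psi(\phi)-\psi(\phi'))\big]<0.\tag{10}$$
To see the sign, note that the second harmonic contributes at most $1/10$ to $\psi(\phi)-\psi(\phi')$. So the two factors have opposite signs whenever the second is nonzero. It is nonzero near $(\phi,\phi')=(\pi,0)$.

Next we show that $m_\delta>0$ for every $\delta>0$. Write $\psi(\phi+\zeta/2)-\psi(\phi-\zeta/2)=x+x'$, where
$$x=\tfrac65\sin\phi\,\sin\tfrac\zeta2,\qquad x'=-\tfrac1{10}\cos2\phi\,\sin\zeta.$$
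Pairing $\phi$ with $-\phi$ gives $H(\zeta)=\frac12\mathbb E_\phi[S(x+x')-S(x-x')]$.

Let $0<\zeta<\pi$. If $\cos2\phi\ge0$, then $|x|+|x'|\le\frac6{5\sqrt2}+\frac1{10}<1$, and the integrand vanishes. Otherwise $x'>0$, and the integrand is nonnegative. It is positive when $\phi$ is near $\pi/2$ and $\zeta$ is near $\pi$.

Thus $H\ge0$ on $(0,\pi)$, and $H$ is not identically zero there. The function $H$ is continuous, odd and $2\pi$-periodic. The density of $\zeta$ modulo $2\pi$ is strictly decreasing on $(0,2\pi)$. Hence $m_\delta>0$.

**Step 5: choosing the proportions.** Let the types have proportions $w_A,w_B,w_C$. By (7), property (8) propagates if
$$w_Az_A+w_BZ(\mathcal F)=\frac{1-e^{\mathrm i\omega}}{2b}.\tag{11}$$
This is a real $2\times2$ linear system in $(w_A,w_B)$. As $p\to0$, it converges to
$$w_A\frac{\delta(\delta-\mathrm i)}{2(1+\delta^2)}+w_Bz_\delta=-\frac{\mathrm i\delta}8 .$$
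By (10), for small $\delta$ this limit system is nonsingular, and its solution satisfies
$$w_A=\tfrac14+O(\delta),\qquad w_B=\frac{w_A\,\delta^2}{2(1+\delta^2)\,|\mathrm{Re}\,z_\delta|}>0.$$

Fix such a $\delta$, small enough that $w_A+w_B<1/3$. By continuity, for all small $p$ the solution of (11) is positive and has $w_C=1-w_A-w_B\ge1/2$. Since $m_\delta>0$, it also has $w_BM(\mathcal F)\ge2\nu$ for an absolute constant $\nu\in(0,1)$. With these proportions, (8) holds for all $t$ by induction.

**Step 6: making the drift go uphill.** Let $\varphi$ be a scalar function with $\varphi'(x)=-\nu+b\max\{x-2/p,0\}$. Add the convex $b$-smooth function $d\,\varphi(M(\theta))$ to every loss, and add $-\nu\mathbf 1$ to every memory.

All the local updates above satisfy $|M(\Delta)|\le\|\Delta\|_d\le2/p$. So while $M(\theta^t)\le0$, the added gradient at every local solution equals $-\nu\mathbf 1$. The local solutions are then unchanged, and the force changes by $-\nu\mathbf 1$. By induction, (8) still holds and
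$$M(\theta^t)=-\big(w_BM(\mathcal F)-\nu\big)t\le-\nu t .$$

Apart from the free initial memory of type C, the initial mean memory has $\|\cdot\|_d$-norm at most $2$. For small $p$, its entries are therefore at most $2\sqrt d\le1/(2p)$ in absolute value. Since $w_C\ge1/2$, we can choose the law of type C so that $h^0=0$, as Step 1 requires.

This compensating memory decays in mean by the factor $1-p$ per round. With $g$ drawn from the stationary law of type B, we obtain
$$M(h^t)=\big(w_B\,\mathbb EM(g)-\nu\big)\big(1-(1-p)^t\big).$$
Since $M(\Gamma_t)=0$, we have $|M(g)|\le60b$. So $M(h^t)\le0$ for small $p$, and hence $M(\gamma^t)\le-\nu t$.

For large $m$, the finite instances of Step 1 have
$$\mathcal R(\theta)=\mathcal R_1(\Pi\theta)+d\,\varphi(M(\theta)),$$
where $\mathcal R_1$ is strongly convex on the range of $\Pi$, uniformly in $m$. That range is orthogonal to $\mathbf 1$, so the two terms can be minimized separately. Consequently, minimizers exist and can be chosen with $D$ and $C_0$ bounded. Moreover,
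$$\mathcal R(\theta)-\mathcal R_*\ge d\,[\varphi(M(\theta))-\varphi(0)]\ge-d\nu M(\theta).$$
Convergence in probability and Fatou's lemma now give
$$\liminf_{m\to\infty}\mathcal E_T\ge\tfrac12\nu^2d\,(T-1).$$
All losses are $31b$-smooth, and $b=O(p)$ because $\delta$ is fixed. ∎

### A.6 Discussion on Convergence

The term $\lambda_2D^2/T$ in Theorems 3.1 and 3.2 is also unavoidable. Let $d=1$, $\theta^0=D$, $T\ge\lambda_2/\beta$ and $\nu=\lambda_2D/(8T)$. Give every client the loss whose derivative is $\beta x$ clipped to $[-\nu,\nu]$. This loss is linear for $x\ge D/8$. In that region the memories lie in $\{0,\nu\}$, and a round moves the model by at most $2\nu/\lambda_2$. All points visited in $T$ rounds are therefore at least $3D/4$, which gives $\mathcal E_T\ge\lambda_2D^2/(16T)$.

Finally, in the instance of Theorem 4.1(b), a client's sign vector vanishes after its first participation. The right-hand side of the bound of Kim et al. then stays bounded while $\mathcal E_T$ diverges. Their theorem must therefore be read under the subgradient convention, which is the setting of Theorems 3.1(i) and 4.1(a).
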